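\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,comma]{natbib}
\setenumerate{label=(\roman*)}

\newcommand{\Menus}{\mathcal{A}}
\newcommand{\Lk}{\mathrm{L}}
\newcommand{\LB}{\ensuremath{\mathrm{L\text{-}B}}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\Real}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Calibrating Limited Consideration: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ABKK} show that an attention-index model with heterogeneous
preferences explains a dataset if and only if it does so with one particular
consideration rule, calibrated from the probabilities of the default. We give
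a short, self-contained proof of both directions. The true index and the
calibrated index obey the same recursion over subsets, so they coincide. No
identification theorem for an individual model is needed. The same observation
yields their reduction to random utility and their identification result. We
also make precise the requirement that the calibrated rule be well defined,
and show that the converse fails under a looser reading.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic difficulty in interpreting choice data is to separate what decision
makers (DMs) prefer from what they notice. An alternative may be unpopular
because it is disliked or because it is overlooked. Models of random
consideration address this difficulty by restricting how attention varies with
the menu. Leading examples are independent consideration \citep[MM,][]{MM},
logit attention \citep[LA,][]{BR}, and elimination by aspects
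\citep[EBA,][]{Tversky,Aguiar}.

\citet[henceforth ABKK]{ABKK} bring these models into one framework, in which
consideration is generated by an attention-index and preferences vary across
DMs. Their main result, Theorem~1, says that only one consideration rule ever
needs to be tried, and that it can be computed from the probabilities of the
default. Their Theorems~2 and~3 then reduce the model to random utility, which
can be tested as in \citet{KS}, and establish
identification.\footnote{Numbering, and all comments on the text of ABKK, refer
to the June 2022 version of arXiv:1812.09619.}

We give a shorter proof of these results. Default probabilities reveal the
total index of the subsets of each set $A$. The index of $A$ is this total
minus the indices of the proper subsets of $A$, and a recursion of this kind
has only one solution. This proves necessity. For sufficiency, the same
recursion at the grand set says that the calibrated index sums to one.

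The closest work is ABKK's own proof (their Appendix~A.2), which writes out
necessity. It observes that default probabilities do not depend on
preferences, and asserts the general case on the basis of the M\"obius
inversion results of \citet{Shafer} and \citet{CJ}. It then derives the index
separately for four models. Finally, it obtains uniqueness model by model, by
passing to homogeneous preferences and invoking Theorems~3.1 and~3.3 of
\citet{BR} and Theorem~1 of \citet{Aguiar}. We keep the first observation and
replace the remaining steps with one induction. Our proof cites no result and
includes sufficiency.

The gain is one of economy, and the ingredients are not new. Reading attention
off the default goes back to \citet{MM}, \citet{BR}, and \citet{Aguiar}. The
recursion is the triangular system that underlies M\"obius inversion
\citep{Rota}. ABKK themselves describe their calibration as recursive, and
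they use a recursion for preferences, so our second proof is essentially
theirs. Among later papers, \citet{KovSul} characterize reference-dependent
versions of the three models with a single preference, and
\citet[Section~7.1]{MV} use M\"obius inversion to combine the first stage of
\citet{BR} with a different stochastic second stage. We know of no other proof
of the theorem for general link functions.

\subsection*{Outline}
Section~\ref{sec:model} sets out the model and the results.
Section~\ref{sec:discussion} discusses the named models and the conventions in
the statement. Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} contains the proofs of the theorems.

\section{Environment -- Model}\label{sec:model}

Let $X$ be a finite nonempty set, $o\notin X$ a default, and
$\Menus=2^X\setminus\{\emptyset\}$ the set of menus. A complete stochastic
choice rule $P$ assigns to each $A\in\Menus$ a distribution $p(\cdot,A)$ on
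$A\cup\{o\}$. By convention, $p(o,\emptyset)=1$. We write $\Delta(S)$ for the
set of distributions on a finite set $S$.

\subsection{Random Behavioral Model}

A \emph{consideration rule} is a collection $m=(m_A)_{A\in\Menus}$ with
$m_A\in\Delta(2^A)$. A DM who faces $A$ draws a consideration set from $m_A$
and, independently, a linear order on $X$ from a distribution $\pi$. She takes
the best alternative that she considers, or the default if she considers none.
For $a\in D$, let $p_\pi(a,D)$ be the probability under $\pi$ that $a$ is the
best element of $D$.

\begin{definition}[B-rule]
$P$ is a B-rule \emph{described by} $(m,\pi)$ if
\begin{equation}\label{eq:B}
p(a,A)=\sum_{D:\,a\in D\subseteq A}m_A(D)\,p_\pi(a,D)
\qquad\text{for all }a\in A\in\Menus.
\end{equation}
\end{definition}

\subsection{Attention-Index Rules}

An \emph{attention-index} is an element $\eta$ of $\Delta(2^X)$. A \emph{link}
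$\Lk$ consists of a real function $\psi$ and collections
$g(D,A)\subseteq 2^X\setminus\{D\}$. It turns an index into the numbers
\[
m^\eta_A(D)=\psi\Bigl(\eta(D),\sum_{C\in g(D,A)}\eta(C)\Bigr),
\qquad D\subseteq A\in\Menus.
\]
The model evaluates $\psi$ only at probabilities, so we take its domain to be
a subset of $\Real_+^2$. Section~\ref{sec:domain} explains the role of this
convention.

\begin{definition}[\LB-rule]
An attention-index $\eta$ is \emph{admissible} if $m^\eta$ is defined and is a
consideration rule. $P$ is an \LB-rule if it is described by $(m^\eta,\pi)$
for some admissible $\eta$ and some $\pi$.
\end{definition}

\begin{definition}[Total monotonicity]
A link is \emph{totally monotone} if there is a function $\varphi$, strictly
monotone in each argument, such that
\begin{equation}\label{eq:TM}
m^\eta_A(\emptyset)=\varphi\Bigl(\eta(\emptyset),\sum_{C\subseteq A}\eta(C)\Bigr)
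\qquad\text{for all admissible $\eta$ and all }A\in\Menus.
\end{equation}
\end{definition}

\begin{example}[LA and EBA]
LA has $\psi(x,y)=x/(x+y)$ for $x>0$ and $y\geq0$, and
$g(D,A)=2^A\setminus\{D\}$. Its admissible indices are those with full
support. It is totally monotone, with $\varphi(x,z)=x/z$ on $(0,\infty)^2$.
EBA has $\psi(x,y)=x+y$ and $g(D,A)=\{C\neq D: C\cap A=D\}$, so that
\begin{equation}\label{eq:EBA}
m^\eta_A(\emptyset)=\sum_{C\subseteq X\setminus A}\eta(C).
\end{equation}
\end{example}

ABKK state their theorem for totally monotone links and count EBA among them.
Since \eqref{eq:EBA} is not of the form \eqref{eq:TM}, we include EBA
explicitly.\footnote{Take $X=\{a,b\}$ and $A=\{a\}$. The point masses at
$\{b\}$ and at $X$ both give the arguments $(0,0)$ in \eqref{eq:TM}, but
\eqref{eq:EBA} equals $1$ for the first and $0$ for the second. The
calibration of EBA in ABKK's Example~3 agrees with \eqref{eq:EBA}, and it is
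the one we use.} From now on, $\Lk$ is any totally monotone link or EBA.

\subsection{Characterization of the \LB-model}

The calibration first extracts a function $t:2^X\to\Real$ from the default
probabilities. For a totally monotone link, $t$ is defined by
\begin{equation}\label{eq:tTM}
\varphi\bigl(t(\emptyset),1\bigr)=p(o,X),\qquad
\varphi\bigl(t(\emptyset),t(A)\bigr)=p(o,A)\quad\text{for all }A\in\Menus.
\end{equation}
By strict monotonicity, these equations have at most one solution, and it
satisfies $t(X)=1$. For EBA, $t$ is defined by
\begin{equation}\label{eq:tEBA}
t(A)=p(o,X\setminus A)\quad\text{for all }A\subseteq X,
\end{equation}
and again $t(X)=1$.

\begin{definition}[Calibration]
The \emph{calibrated index} is given by the recursion
\begin{equation}\label{eq:eta}
\eta^\Lk(A)=t(A)-\sum_{C\subsetneq A}\eta^\Lk(C),\qquad A\subseteq X.
\end{equation}
The \emph{calibrated rule} is $m^\Lk=m^{\eta^\Lk}$. It is \emph{well defined}
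if $t$ exists, the formula for $m^\Lk$ can be evaluated, and
$m^\Lk_A\in\Delta(2^A)$ for all $A\in\Menus$.
\end{definition}

ABKK write the calibrated index as
$\tilde\eta(D)=\sum_{B\subseteq D}(-1)^{|D\setminus B|}t(B)$.\footnote{Their
Definition~6 prints $p(o,D)$ in the summand where $p(o,B)$ is meant. As in
their Example~3, we let $D$ range over all subsets of $X$, and we take
$t(\emptyset)=\eta^\Lk(\emptyset)$ in the term $B=\emptyset$.} This is the
same function. Indeed, the binomial theorem gives
\[
\sum_{D\subseteq A}\tilde\eta(D)
=\sum_{B\subseteq A}(1-1)^{|A\setminus B|}\,t(B)=t(A),
\]
so $\tilde\eta$ obeys \eqref{eq:eta}. This identity serves only to match the
two definitions and is not used again.

The main result is ABKK's Theorem~1, together with uniqueness of the index.

\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item $P$ is an \LB-rule;
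\item $m^\Lk$ is well defined, and $(m^\Lk,\pi)$ describes $P$ for some $\pi$.
\end{enumerate}
Moreover, if $\eta$ is admissible and $(m^\eta,\pi)$ describes $P$, then
$\eta=\eta^\Lk$.
\end{theorem}

\subsection{Reduction to Random Utility and Identification}

Theorem~\ref{thm:main} leaves $\pi$ as the only unknown. When
$m^\Lk_A(A)>0$ for all menus, a second recursion defines the \emph{calibrated
full consideration rule}:
\begin{equation}\label{eq:q}
q^\Lk(a,A)=\frac{1}{m^\Lk_A(A)}
\Bigl(p(a,A)-\sum_{D:\,a\in D\subsetneq A}m^\Lk_A(D)\,q^\Lk(a,D)\Bigr),
\qquad a\in A\in\Menus.
\end{equation}
The next statement combines ABKK's Theorems~2 and~3.

\begin{theorem}\label{thm:rum}
Suppose that $m^\Lk$ is well defined and that $m^\Lk_A(A)>0$ for all
$A\in\Menus$. Then the following are equivalent:
\begin{enumerate}
\item $P$ is an \LB-rule;
\item $q^\Lk=p_\pi$ for some $\pi$.
\end{enumerate}
Moreover, if $\eta$ is admissible and $(m^\eta,\pi)$ describes $P$, then
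$m^\eta=m^\Lk$ and $p_\pi=q^\Lk$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

\subsection{The Domain of the Link Function}\label{sec:domain}

The calibrated index can have negative entries, and one might evaluate a
formula for $\psi$ at them anyway. Necessity is unaffected by this. For LA and
EBA, so is sufficiency: since $\eta^\Lk$ sums to $t(X)=1$, both formulas give
$m^\Lk_X=\eta^\Lk$, and $m^\Lk_X\in\Delta(2^X)$ already rules out negative
entries. For a general link, however, sufficiency becomes false.

\begin{example}[Negative arguments]
Let $X=\{a,b\}$ and $\psi(x,y)=y$ on all of $\Real^2$. Let $g(\emptyset,A)$
consist of the nonempty subsets of $A$, let
$g(A,A)=2^X\setminus g(\emptyset,A)$, and let $g(D,A)$ be empty otherwise.
Every attention-index is admissible, and the link is totally monotone with
$\varphi(x,z)=z-x$.

Consider a DM with $a\succ b$ who, in each menu, considers everything or
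nothing with equal probabilities. Then $t(\emptyset)=1/2$ and $t=1$ elsewhere.
Hence $\eta^\Lk$ equals $1/2$ on $\emptyset$, $\{a\}$, and $\{b\}$, and $-1/2$
on $X$. The formula for $m^\Lk$ gives $m^\Lk_A(\emptyset)=m^\Lk_A(A)=1/2$ in
every menu, which is her consideration rule. So (ii) of
Theorem~\ref{thm:main} holds in the looser sense. But every \LB-rule satisfies
\[
p(o,X)=\eta(\{a\})+\eta(\{b\})+\eta(X)\geq p(o,\{a\})+p(o,\{b\}),
\]
and her choices do not.
\end{example}

Thus the convention cannot be dropped. Equivalently, one may allow negative
arguments and add $\eta^\Lk\geq0$ to (ii), a condition that ABKK mention as a
testable implication.

\subsection{The Named Models}

For LA, \eqref{eq:tTM} gives $t(A)=p(o,X)/p(o,A)$, as in ABKK's Example~3.
Their Definition~3 requires LA probabilities to be strictly positive, so (ii)
must require this too, and our domain for $\psi$ enforces it. Otherwise the
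rule that always selects the default would satisfy (ii) but not (i). If zeros
are allowed in (ii), the same proof characterizes the larger LA model in which
only $\eta(\emptyset)$ must be positive, because
$\eta^\Lk(\emptyset)=p(o,X)>0$ whenever $t$ exists.

MM and full consideration are LA and EBA with a restricted index. Since the
index is unique, $P$ belongs to such a submodel exactly when (ii) of
Theorem~\ref{thm:main} holds and $\eta^\Lk$ satisfies the restriction. ABKK
also give these two models their own calibrations, for which the equivalence
is immediate. Full consideration has a single consideration rule, so (i) and
(ii) say the same thing. Under MM, each $a$ is considered independently with
probability $\gamma(a)\in(0,1)$, and the calibration is
$\gamma^\MM(a)=1-p(o,A)/p(o,A\setminus\{a\})$ for some menu $A\ni a$. If (i)
holds, then $p(o,A)=\prod_{a\in A}(1-\gamma(a))$, so $\gamma^\MM=\gamma$. If
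(ii) holds, with strict positivity as for LA, then
$\gamma^\MM(a)=m^\MM_{\{a\}}(\{a\})\in(0,1)$, so $m^\MM$ is an MM rule.

\section{Conclusion}\label{sec:conclusion}

The characterization of attention-index models rests on two recursions over
subsets. The first recovers attention from the default probabilities, and the
second recovers full consideration choice from the remaining probabilities.
The recovery of attention uses only that $\varphi$ is injective in each
argument and that the default is chosen exactly when nothing is considered. It
therefore remains valid however DMs choose from nonempty consideration sets.

\appendix
\section{Proofs}\label{app:proofs}

Both proofs use the following fact. A recursion that expresses the value of a
function at $A$ through its values at proper subsets of $A$ has exactly one
solution, by induction on $|A|$.

\subsection{Proof of Theorem~\ref{thm:main}}

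\emph{(i) implies (ii), and uniqueness.} Let $\eta$ be admissible and let
$(m^\eta,\pi)$ describe $P$. Since $\sum_{a\in D}p_\pi(a,D)=1$ for every
nonempty $D$, summing \eqref{eq:B} over $a\in A$ gives
\[
p(o,A)=m^\eta_A(\emptyset)\qquad\text{for all }A\in\Menus.
\]
Put $s(A)=\sum_{C\subseteq A}\eta(C)$, so that $s(\emptyset)=\eta(\emptyset)$
and $s(X)=1$. By \eqref{eq:TM} or \eqref{eq:EBA}, the display says that $s$
solves the equations \eqref{eq:tTM} or \eqref{eq:tEBA} that define $t$. Hence
$t$ exists and equals $s$, which means that $\eta$ obeys the recursion
\eqref{eq:eta}. Therefore $\eta=\eta^\Lk$. So $m^\Lk=m^\eta$ is well defined,
and $(m^\Lk,\pi)$ describes $P$.

\medskip\noindent
\emph{(ii) implies (i).} Each $\eta^\Lk(D)$ is nonnegative, because it is the
first argument of $\psi$ in $m^\Lk_X(D)$. By \eqref{eq:eta} at $A=X$, these
numbers sum to $t(X)=1$. So $\eta^\Lk$ is an attention-index. By (ii), it is
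admissible and $(m^{\eta^\Lk},\pi)$ describes $P$. \qed

\subsection{Proof of Theorem~\ref{thm:rum}}

Set $m=m^\Lk$ in \eqref{eq:B} and solve for the term $D=A$. The result is the
recursion \eqref{eq:q} with $p_\pi$ in place of $q^\Lk$. Hence $(m^\Lk,\pi)$
describes $P$ if and only if $p_\pi=q^\Lk$. Both claims now follow from
Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{99}

\bibitem[Aguiar(2017)]{Aguiar}
Aguiar, V.~H. (2017). Random categorization and bounded rationality.
\emph{Economics Letters}, 159, 46--52.

\bibitem[Aguiar et~al.(2023)]{ABKK}
Aguiar, V.~H., Boccardi, M.~J., Kashaev, N. and Kim, J. (2023). Random utility
and limited consideration. \emph{Quantitative Economics}, 14(1), 71--116.
arXiv:1812.09619.

\bibitem[Brady and Rehbeck(2016)]{BR}
Brady, R.~L. and Rehbeck, J. (2016). Menu-dependent stochastic feasibility.
\emph{Econometrica}, 84(3), 1203--1223.

\bibitem[Chateauneuf and Jaffray(1989)]{CJ}
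Chateauneuf, A. and Jaffray, J.-Y. (1989). Some characterizations of lower
probabilities and other monotone capacities through the use of M\"obius
inversion. \emph{Mathematical Social Sciences}, 17(3), 263--283.

\bibitem[Kitamura and Stoye(2018)]{KS}
Kitamura, Y. and Stoye, J. (2018). Nonparametric analysis of random utility
models. \emph{Econometrica}, 86(6), 1883--1909.

\bibitem[Kovach and Suleymanov(2023)]{KovSul}
Kovach, M. and Suleymanov, E. (2023). Reference dependence and random
attention. arXiv:2106.13350.

\bibitem[Manzini and Mariotti(2014)]{MM}
Manzini, P. and Mariotti, M. (2014). Stochastic choice and consideration sets.
\emph{Econometrica}, 82(3), 1153--1176.

\bibitem[Masatlioglu and Vu(2026)]{MV}
Masatlioglu, Y. and Vu, T.~P. (2026). Decision making under dual-system
thinking. arXiv:2605.27698.

\bibitem[Rota(1964)]{Rota}
Rota, G.-C. (1964). On the foundations of combinatorial theory I. Theory of
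M\"obius functions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und
Verwandte Gebiete}, 2, 340--368.

\bibitem[Shafer(1976)]{Shafer}
Shafer, G. (1976). \emph{A Mathematical Theory of Evidence}. Princeton
University Press.

\bibitem[Tversky(1972)]{Tversky}
Tversky, A. (1972). Elimination by aspects: A theory of choice.
\emph{Psychological Review}, 79(4), 281--299.

\end{thebibliography}

\end{document}
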